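\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SC}{\textsc{Set Cover}}

\title{One Reduction for Robust Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters of a social network are rarely known well, so one would like seed nodes that are influential in many scenarios at once. He and Kempe showed that, unless $\mathrm{P}=\mathrm{NP}$, this Robust Influence Maximization problem on $n$ nodes has no polynomial-time $O(n^{1-\epsilon})$-approximation, even if the number of seeds is increased by a suitable logarithmic factor. Their theorem covers explicit lists of scenarios as well as intervals of edge parameters, under the discrete-time and continuous-time Independent Cascade models.

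We derive the whole theorem from one graph and one inequality. On this graph, every influence function is close to a weighted coverage function, so an adversary can do little more than choose the weights. As in the original proof, the starting point is the hardness of approximating \SC. Changing one edge parameter extends the theorem to the Linear Threshold model. We also obtain the accompanying bicriteria guarantee, for finitely many monotone submodular functions with value oracles, from a greedy loop without binary search.
\end{abstract}

\section{Introduction}
An algorithm that plans an intervention in a social network works from a model of that network, and the model is usually inferred from sparse and noisy observations. A standard example is Influence Maximization~\cite{KKT}, where one chooses $k$ seed nodes so that a cascade started from them reaches as many people as possible. Seeds that are excellent for the inferred model may be useless for the true one.

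\subsection{Modeling Uncertainty}
He and Kempe~\cite{HK} describe such uncertainty by a set $\Sigma$ of candidate influence functions. The set is either listed explicitly or given by an interval for each edge parameter. A seed set is scored by the fraction of the optimal influence that it achieves under the least favorable candidate.

Their central result is that this score is essentially inapproximable. For explicit lists, this remains so with $(1-\delta)\ln|\Sigma|\cdot k$ seeds, whereas slightly more than $\ln|\Sigma|\cdot k$ seeds allow a good approximation.

\subsection{Our Approach and Results}
We give a simpler proof of this hardness result (Theorem~\ref{thm:hard}). The proof in~\cite{HK} uses one construction for lists and another for intervals. In each, a set cover is shown to score $1$ or nearly $1$. For intervals, this takes a node-by-node comparison with the optimal seeds under every parameter setting, and the converse direction first moves seeds between layers. Continuous time is handled by additional high-probability arguments in both directions of both reductions.

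Two observations remove these steps.
\begin{enumerate}
\item The gap we are after is polynomial, so it is enough for a set cover to have a \emph{constant} score.
\item Suppose that each element of the \SC{} instance has its own leaves, and that only the edges into leaves are uncertain. Then, up to constant factors, the uncertainty amounts to one weight per element.
\end{enumerate}
Concretely, if $w(S)$ is the weight of the elements covered by the seed set $S$, linearity of expectation shows that its influence satisfies
\[
 w(S)/9 \;\le\; \sigma(S) \;\le\; |S|+2w(S).
\]
The proof uses nothing else about the diffusion process, and it treats lists and intervals together. It also carries over to the Linear Threshold model (Corollary~\ref{cor:lt}), to which, as He and Kempe point out, their constructions do not directly apply.

The only external ingredient of the hardness proof is the inapproximability of \SC, from which~\cite{HK} also starts. Appendix~\ref{app:converse} gives a reduction in the opposite direction when single-node influences are known, which explains why this ingredient is needed. Section~\ref{sec:alg}, which is independent of the hardness proof, gives a short treatment of the accompanying algorithm.

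\section{Related Work}
Kempe, Kleinberg and Tardos~\cite{KKT} formulated Influence Maximization as a discrete optimization problem, and proved it NP-hard for the Independent Cascade model by a reduction from \SC. Krause et al.~\cite{KMGG} studied maximizing the minimum of several monotone submodular functions. They proved bicriteria hardness using one function per covering constraint, and gave the \textsc{Saturate} algorithm, which greedily maximizes a sum of truncated functions inside a binary search. We use both the encoding and the truncation.

The closest work is that of He and Kempe~\cite{HK}, and our graph is a hybrid of their two graphs. The private nodes for each element come from their reduction for lists. The three layers, with uncertain edges into the last one, come from their reduction for intervals, where the last layer is shared by all elements. Our contribution is the observation that the hybrid reduces all cases to weighted coverage.\footnote{Our comparisons refer to the arXiv version of~\cite{HK}. There, the continuous-time reduction for intervals disables an edge by giving it rate $1/(NM)^2$ in a window of length $NM$, where $N$ and $M$ count elements and sets. Such an edge still fires with probability about $1/(NM)$, which for small $\epsilon$ is too large for the claimed bound on the influence. A smaller rate repairs this.}

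Chen et al.~\cite{CLTZZ} studied the interval model at the same time as~\cite{HK} and obtained solution-dependent guarantees. For the unnormalized objective $\min_\sigma\sigma(S)$, Chen, Lucier, Singer and Syrgkanis~\cite{CLSS} showed hardness already for additive functions, and Kalimeris et al.~\cite{KKS} adapted the bipartite reduction of~\cite{HK}. That objective does not capture the difficulty of intervals, since its worst case is always the lower endpoint of every interval.

On the algorithmic side, Anari et al.~\cite{Anari} extended the approach of Krause et al.\ to matroids. Pokutta et al.~\cite{PST} speed up its binary search by abandoning a target as soon as the greedy algorithm makes too little progress. Algorithm~\ref{alg:greedy} uses the same kind of test, but keeps its seeds when it lowers the target.

\section{Models and Problem Definition}

\subsection{Influence Diffusion Models}
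We consider directed graphs on $n$ nodes with a parameter $\theta_e$ on each edge $e$. Initially, exactly the seeds are active.
\begin{itemize}
\item In the \emph{discrete-time Independent Cascade} (DIC) model, each edge $e$ leaving an active node gets one independent chance to activate its head, and succeeds with probability $\theta_e$.
\item In the \emph{continuous-time Independent Cascade} (CIC) model, edges have independent random delays. A node is activated if the total delay on some path to it from a seed lies within the observation window. As in~\cite{HK}, our hard instances have exponential delays, with rate $\theta_e$. Our window is $[0,1]$.
\item In the \emph{discrete-time Linear Threshold} (DLT) model, the parameters of the edges entering any node sum to at most $1$. Each node draws an independent uniform threshold from $(0,1]$. It is activated once the parameters of its edges from active nodes sum to at least this threshold.
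\end{itemize}
The \emph{influence} $\sigma(S)$ is the expected number of active nodes at the end, including the seeds $S$. In all three models, $\sigma$ is monotone and submodular~\cite{KKT,Du}.

\subsection{Robust Influence Maximization}
\begin{definition}[Robust Influence Maximization~\cite{HK}]
For a set $\Sigma$ of influence functions and a number $k$, let
\[
 \OPT_\sigma=\max_{|S|\le k}\sigma(S),
 \qquad
 \rho(S)=\min_{\sigma\in\Sigma}\frac{\sigma(S)}{\OPT_\sigma}.
\]
The goal is to maximize $\rho(S)$ subject to $|S|\le k$. We write $S^*$ for an optimal solution.
\end{definition}

In the \emph{Perturbation Interval} model, the input has an interval $I_e$ for each edge, and $\Sigma$ consists of the functions obtained from all choices $\theta_e\in I_e$. A bicriteria algorithm may return more than $k$ seeds, while $\OPT_\sigma$ and $S^*$ remain defined with respect to $k$.

\section{Hardness and Algorithms}

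\begin{theorem}[He and Kempe~\cite{HK}]\label{thm:hard}
Assume $\mathrm{P}\ne\mathrm{NP}$, fix $\delta,\epsilon>0$, and let $c=1/7$. Under each of the DIC and CIC models, and in each of the following settings, no polynomial-time algorithm always finds a set $S$ with $\rho(S)\ge\Omega(1/n^{1-\epsilon})\cdot\rho(S^*)$.
\begin{enumerate}
\item $\Sigma$ is listed explicitly, and $S$ may have up to $(1-\delta)\ln|\Sigma|\cdot k$ nodes.
\item $\Sigma$ is given by intervals, and $S$ may have up to $\epsilon\cdot c\cdot\ln n\cdot k$ nodes.
\end{enumerate}
\end{theorem}

The statement in~\cite{HK} leaves the constant $c>0$ unspecified.

An instance of \SC{} has a universe $U$ of $N$ elements and a family $\mathcal T$ of $M$ sets whose union is $U$. Its size is $s=N+M$. A \emph{set cover} is a subfamily whose union is still $U$. We use the following result, which builds on work of Feige~\cite{Feige} and Moshkovitz~\cite{Moshkovitz}.\footnote{The result is also quoted, as in~\cite{HK}, with the factor $(1-\alpha)\ln N$ on instances with $s\le N^{q}$, for a constant $q=q(\alpha)$. Our proof works equally from that form, with $c=1/(7q)$ and $q=q(1/7)$.}

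\begin{theorem}[Dinur and Steurer~{\cite[Corollary 1.5]{DS}}]\label{thm:sc}
For every constant $\alpha\in(0,1)$, it is NP-hard to approximate the smallest set cover within a factor $(1-\alpha)\ln s$ on instances of size $s$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:hard}}
We may assume that $\delta<1$ and $\epsilon\le1$.\footnote{In Part~1, decreasing $\delta$ or $\epsilon$ only makes the task easier. In Part~2, the task is impossible for $\epsilon>1$: on a graph without edges and with $k=1$, we have $\rho(S^*)=1$ and $\rho(S)=|S|=O(\ln n)$.}

\paragraph{The graph.}
Given a \SC{} instance, let $m=s^{\lceil4/\epsilon\rceil}$. The nodes are the sets, the elements, and $m$ private \emph{leaves} for each element. Each set has an edge with parameter $1$ to each of its elements. Each element has an edge with interval $[1/m,1]$ to each of its leaves. The number of nodes, $n=s+Nm$, is polynomial in $s$, and
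\begin{equation}\label{eq:size}
 s^{4/\epsilon}\;\le\; n\;\le\; sm\;\le\; s^{6/\epsilon}.
\end{equation}

A seed set $S$ \emph{covers} an element $a$ if it contains $a$ or a set containing $a$. Given a choice of parameters, the \emph{weight} $w_a\in[1,m]$ is the sum of the parameters on the edges from $a$ to its leaves. Let $w(S)$ be the total weight of the elements covered by $S$.

\begin{lemma}\label{lem:cover}
Under both the DIC and CIC models, for every choice of parameters from the intervals and every seed set $S$,
\[
 w(S)/9\;\le\;\sigma(S)\;\le\;|S|+2w(S).
\]
\end{lemma}

\begin{proof}
Apart from the seeds, only covered elements and their leaves can become active. There are at most $w(S)$ covered elements, since all weights are at least $1$. A non-seed leaf whose edge has parameter $\theta$ is activated with probability at most $\theta$ (under CIC, at most $1-e^{-\theta}\le\theta$). Summing gives the upper bound.

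Conversely, a leaf of a covered element is reached from a seed by its own edge, of parameter $\theta$, preceded by at most one edge of parameter $1$. Under DIC, this path succeeds with probability $\theta$. Under CIC, an edge of rate $x\le1$ has delay at most $1/2$ with probability $1-e^{-x/2}\ge x/3$, so the path has delay at most $1$ with probability at least $\theta/9$. Summing gives the lower bound.
\end{proof}

For $a\in U$, let $\sigma_a$ be the function obtained by setting the leaf edges of $a$ to $1$ and all other leaf edges to $1/m$. It gives weight $m$ to $a$ and weight $1$ to every other element. For Part~1, take $\Sigma=\{\sigma_a : a\in U\}$. For Part~2, take all functions allowed by the intervals, which include the $\sigma_a$.

\paragraph{The reduction.}
Suppose that an algorithm as in Theorem~\ref{thm:hard} exists. We may assume that $N$ is large, since \SC{} is easy for bounded $N$. We may also assume that we know the size $k\le N$ of a smallest set cover $\mathcal C$, since we can try all values and keep the best cover found. Let $S$ be the algorithm's output for this $k$. Using $|\Sigma|\le N$ in Part~1 and~\eqref{eq:size} in Part~2, we have
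\begin{equation}\label{eq:budget}
 |S|\;\le\;(1-\alpha)\ln s\cdot k,\qquad\text{where }\alpha=\min(\delta,1/7).
\end{equation}

Consider any $\sigma\in\Sigma$, and let $W\ge N\ge k$ be the total weight of all elements. Lemma~\ref{lem:cover} gives $\sigma(\mathcal C)\ge W/9$ and $\OPT_\sigma\le k+2W\le3W$. Hence $\rho(S^*)\ge\rho(\mathcal C)\ge1/27$. By the algorithm's guarantee and~\eqref{eq:size},
\begin{equation}\label{eq:large}
 \rho(S)=\Omega(n^\epsilon/n)=\Omega(s^4/n).
\end{equation}
If $S$ failed to cover some element $a$, then under $\sigma_a$ we would have $w(S)\le N$ and $w(\{a\})=m$. Lemma~\ref{lem:cover}, together with $|S|\le s\ln s$ and $m\ge n/s$, would give
\begin{equation}\label{eq:small}
 \rho(S)\;\le\;\frac{\sigma_a(S)}{\sigma_a(\{a\})}\;\le\;\frac{|S|+2N}{m/9}\;=\;O\!\left(\frac{s^2\ln s}{n}\right),
\end{equation}
which contradicts~\eqref{eq:large} for large $s$.

So $S$ covers every element. Discard its leaves, and replace each element in $S$ by a set containing it. The result is a set cover of size at most $|S|$. By~\eqref{eq:budget} and Theorem~\ref{thm:sc}, this implies $\mathrm{P}=\mathrm{NP}$. \qed

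\subsection{The Linear Threshold Model}
The slack between~\eqref{eq:large} and~\eqref{eq:small} lets us weaken the edges leaving the sets.

\begin{corollary}\label{cor:lt}
Assuming $\mathrm{P}\ne\mathrm{NP}$, both parts of Theorem~\ref{thm:hard} also hold under the DLT model.
\end{corollary}

\begin{proof}
Give the edges from sets to elements parameter $1/M$. Every choice from the intervals is now a valid DLT instance. A covered element becomes active with probability at least $1/M$. Given that it does, each of its non-seed leaves becomes active with probability equal to the parameter of its edge. Thus Lemma~\ref{lem:cover} holds with $M$ in place of $9$, so $\rho(S^*)\ge1/(3M)$, and~\eqref{eq:large} becomes $\rho(S)=\Omega(s^3/n)$. Inequality~\eqref{eq:small} still holds, because $\sigma_a(\{a\})=m+1$. The two bounds remain contradictory, and the proof concludes as before.
\end{proof}

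\subsection{Bicriteria Approximation Algorithm}\label{sec:alg}
Let $\Sigma$ be a finite set of monotone submodular influence functions. As in the analysis of~\cite{HK}, we assume that they can be evaluated exactly. For each $\sigma$, the greedy algorithm~\cite{NWF} computes a value $g_\sigma$ with $(1-1/e)\OPT_\sigma\le g_\sigma\le\OPT_\sigma$. Define the \emph{deficit} of $S$ with respect to a target $t$ as
\[
 D_t(S)=\sum_{\sigma\in\Sigma}\max\bigl(0,\;t-\sigma(S)/g_\sigma\bigr).
\]
The next lemma is the usual greedy step~\cite{NWF}, applied to the truncation of~\cite{KMGG}.

\begin{lemma}\label{lem:step}
If $t\le\rho(S^*)$, then for every $S$ there is a node $v$ with $D_t(S\cup\{v\})\le(1-1/k)D_t(S)$.
\end{lemma}

\begin{proof}
The function $t|\Sigma|-D_t=\sum_\sigma\min(t,\sigma/g_\sigma)$ is monotone and submodular. Since $g_\sigma\le\OPT_\sigma$, we have $D_t(S\cup S^*)=0$. Hence the decreases in deficit obtained by adding the at most $k$ nodes of $S^*$ to $S$ individually sum to at least $D_t(S)$.
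\end{proof}

So a failed greedy step proves that the target is too high. Lowering the target cannot increase the deficit, and there is therefore no need to start over.

\begin{algorithm}[ht]
\caption{Greedy with a falling target ($\Sigma$, $k$, precision $\gamma$)}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$, $t\leftarrow1$.
\WHILE{$D_t(S)>\gamma/2$}
\STATE If some $v$ has $D_t(S\cup\{v\})\le(1-1/k)D_t(S)$, add it to $S$. Otherwise, set $t\leftarrow t-\gamma/2$.
\ENDWHILE
\STATE Return $S$.
\end{algorithmic}
\end{algorithm}

This gives the guarantee that He and Kempe prove for their \textsc{Saturate Greedy} algorithm.

\begin{theorem}\label{thm:alg}
Let $\Sigma$ be as above, $\gamma\in(0,1)$, and $\beta=1+\ln|\Sigma|+\ln(3/\gamma)$. After at most $\beta k+2/\gamma+1$ iterations, Algorithm~\ref{alg:greedy} returns a set $S$ with $|S|\le\beta k$ and
\[
 \rho(S)\;\ge\;(1-1/e)\,\rho(S^*)-\gamma.
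\]
\end{theorem}

\begin{proof}
The target starts at $1\ge\rho(S^*)$, and by Lemma~\ref{lem:step} it is lowered only when it exceeds $\rho(S^*)$. So $t\ge\rho(S^*)-\gamma/2$ throughout, and $t$ is lowered at most $2/\gamma+1$ times. The deficit starts at $|\Sigma|$, never increases, and is multiplied by at most $e^{-1/k}$ with each added node. Hence $|S|\le\lceil k\ln(2|\Sigma|/\gamma)\rceil\le\beta k$. At the end, every $\sigma$ has $\sigma(S)/g_\sigma\ge t-\gamma/2\ge\rho(S^*)-\gamma$. The claim follows from $g_\sigma\ge(1-1/e)\OPT_\sigma$.
\end{proof}

Lemma~\ref{lem:step} also gives the same size and value bounds for \textsc{Saturate Greedy} itself, with the invariants used in~\cite{HK}. That algorithm bisects an interval $[t_{\min},t_{\max}]$, initially $[0,1]$, until it is shorter than $\gamma$. At the midpoint $t$, it greedily builds a new set aiming at deficit at most $t\gamma/3$. If $\beta k$ nodes suffice, it stores the set and puts $t_{\min}=t(1-\gamma/3)$. Otherwise, it puts $t_{\max}=t$. Either way, the interval shrinks to at most $5/6$ of its length. By the lemma, every $t\le\rho(S^*)$ succeeds within $\lceil k\ln(3|\Sigma|/\gamma)\rceil\le\beta k$ steps, so $t_{\max}\ge\rho(S^*)$ throughout. The last stored set (or $\emptyset$, if there is none) thus has $\sigma(S)/g_\sigma\ge t_{\min}\ge\rho(S^*)-\gamma$ for all $\sigma$.

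\section{Future Work}
For explicit lists, Theorems~\ref{thm:hard} and~\ref{thm:alg} place the necessary increase in the number of seeds at about $\ln|\Sigma|$. For intervals, there are exponentially many choices of endpoints, so Theorem~\ref{thm:alg} does not yield an efficient algorithm. Our reduction draws its hardness from only $N$ of these choices. It would be interesting to know whether using more of them forces a superlogarithmic increase in the number of seeds.

\appendix
\section{A Reduction Back to Set Cover}\label{app:converse}
Nothing above depends on this appendix. It shows that, once single-node influences are known, a $(1-\delta)\ln N$-approximation for \SC{} would solve the problem in Part~1 of Theorem~\ref{thm:hard} with $\epsilon=1/3$. In this sense, Part~1 itself implies the $\ln N$ threshold for \SC.

\begin{proposition}
Suppose that \SC{} on $N$ elements can be approximated within a factor $b(N)\ge1$ in polynomial time. Given an explicit list $\Sigma$ of monotone submodular influence functions and all values $\sigma(\{v\})$, one can find in polynomial time a set $S$ with $|S|\le b(|\Sigma|)\cdot k$ and $\rho(S)\ge n^{-2/3}\rho(S^*)$.
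\end{proposition}

\begin{proof}
If $k\ge n^{1/3}$, any $k$ nodes have $\rho\ge k/n\ge n^{-2/3}$, and we are done. Otherwise, let $\mu_\sigma=\max_v\sigma(\{v\})$, so that $\mu_\sigma\le\OPT_\sigma\le k\mu_\sigma$ by submodularity. For a threshold $t$, form the \SC{} instance with universe $\Sigma$ in which node $v$ covers $\sigma$ if $\sigma(\{v\})\ge t\mu_\sigma$. Every cover $S$ has $\rho(S)\ge t/k$. Moreover, $S^*$ is a cover for
\[
 t^*=\min_{\sigma\in\Sigma}\max_{v\in S^*}\frac{\sigma(\{v\})}{\mu_\sigma}\;\ge\;\frac{\rho(S^*)}{k}.
\]
Try all thresholds of the form $\sigma(\{v\})/\mu_\sigma$, and keep the largest one for which the approximation algorithm returns a cover $S$ of size at most $b(|\Sigma|)\cdot k$. This threshold is at least $t^*$, so $\rho(S)\ge\rho(S^*)/k^2\ge n^{-2/3}\rho(S^*)$.
\end{proof}

\end{document}
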